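# Prior-Free Black-Box Non-Stationary Reinforcement Learning Is Feasible: Matching Regret Bounds

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider Non-Stationary Reinforcement Learning (NS-RL) when the amount of change is unknown and a stationary learner is available only as a black box. Gerogiannis, Huang and Veeravalli showed that the standard reduction, MASTER, cannot detect changes at practical horizons, and that its regret bound is trivial for $T\le 4\times10^{14}$. We first prove that its actual regret can exceed $T/30$ for all $64\le T\le1.24\times 10^9$, and can grow as $\sqrt T\log^2T$ with a single change. We then give a new reduction, ASPIRE. Let the black box have average regret $\rho(t)$ after $t$ steps, and let $\Phi(x)\approx\sum_{t\le x}\min\{1,\rho(t)\}^2$. With $L$ arbitrarily placed stationary segments, ASPIRE has regret $\mathcal O(\sqrt{LT(\Phi(T/L)+\log T)})$, and it also adapts to gradual drift. In the benchmark case $\rho(t)=1/\sqrt t$, $L=1$, its bound is non-trivial from $T=6\times10^4$ onwards. Finally, we prove a lower bound of $\Omega(\sqrt{LT\,\Phi(T/L)})$ for every $\rho$ allowed by MASTER, even when $L\ge2$ is known. The two bounds match, logarithmic factors included, whenever $\rho(t)\ge\sqrt{\log T/t}$ or $L\le T^{1-\xi}$ for a fixed $\xi>0$.

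## 1 INTRODUCTION

Most guarantees in Reinforcement Learning (RL) concern an environment that stays fixed while the agent learns. Non-Stationary RL (NS-RL) drops this assumption and compares the agent with the best policy of each time step. A method is *prior-free* if it is told neither how often nor how much the environment changes. It is *black-box* if it can be wrapped around any stationary learner with a suitable guarantee.

Prior-free methods with optimal rates, up to logarithmic factors, were first found for multi-armed and contextual bandits (Auer et al., 2019; Chen et al., 2019). Wei and Luo (2021) then proposed the black-box reduction MASTER, which also covers linear bandits and episodic Markov Decision Processes (MDPs).

Gerogiannis et al. (2025) asked whether this approach is feasible. Their main theorem says that MASTER's two detection thresholds cannot both be crossed unless $T\ge1.24\times10^9$. They also show that its regret bound exceeds $T$ whenever $T\le4\times10^{14}$, and they leave open the design of a method that is both order optimal and feasible.

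Gerogiannis et al. (2026a) later computed larger detection horizons for MDPs and reported an error in MASTER's regret analysis. Their method DARLING, and the bandit framework DAL (Gerogiannis et al., 2026b), combine a stationary learner with change detectors and perform well in experiments. However, their guarantees require well-separated change-points and a problem-specific exploration scheme, together with detectability or reachability conditions. To our knowledge, the question has remained open under MASTER's own assumptions, and the best regret achievable by a black-box reduction has not been determined.

This paper addresses both problems. Its contributions are:

- We bound MASTER's actual regret from below at every horizon $T\ge64$, which shows that a better analysis cannot remove the difficulty (Theorem 1).
- As our main result, we give a prior-free black-box reduction with explicit constants and no condition on the spacing or size of the changes. Its proof is independent of MASTER's analysis (Theorem 2).
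- We prove a matching lower bound for all reductions. For learners with $\sqrt t$ regret, an overhead of $\sqrt{\log T}$ is necessary and sufficient when $L\ge 2$ is fixed (Theorem 3 and Corollary 2).

## 2 PRELIMINARIES

**Notation**: We write $[n]=\{1,\dots,n\}$, $[s,e]=\{s,\dots,e\}$ and $x^+=\max\{x,0\}$. Logarithms are natural unless a base is shown.

### 2.1 Problem Formulation And Definitions

**Definition 1.** A problem consists of a policy set $\Pi$ and a class of environments. A sequence of $T\ge2$ environments from the class is fixed in advance, and the agent knows $T$. At step $t$ the agent plays $\pi_t\in\Pi$ and receives feedback whose law, given the past, depends only on $\pi_t$ and the $t$-th environment. The feedback includes a reward $R_t\in[0,1]$ with mean $f_t(\pi_t)$. With $f_t^*=\max_\pi f_t(\pi)$, the dynamic regret is
$$\mathrm{Reg}_{\mathrm D}(T)=\mathbb E\sum_{t=1}^T\big(f_t^*-f_t(\pi_t)\big).$$

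**Definition 2.** (Following Wei and Luo (2021).) Let $\Delta(t)$ be the distance between the environments at steps $t$ and $t+1$, in a pseudometric for which $\Delta(t)\ge\max_\pi|f_t(\pi)-f_{t+1}(\pi)|$. Set $\Delta_{[s,e]}=\sum_{t=s}^{e-1}\Delta(t)$, $\Delta=\Delta_{[1,T]}$ and $L=1+|\{t<T:\Delta(t)\neq0\}|$.

By the triangle inequality, a subsequence of an interval has no more variation than the interval itself. MASTER also relies on this fact when it pauses a learner. Its requirement on the input algorithm, ALG, is the following.

**Assumption 1.** (Wei and Luo (2021).) The function $\rho$ is non-increasing, $\rho(t)\ge1/\sqrt t$, and $t\rho(t)$ is non-decreasing. Before step $t$, ALG outputs $\tilde f_t\in[0,1]$. On every sequence of environments, and for each $t$ with $\Delta_{[1,t]}\le\rho(t)$, with probability at least $1-\delta/T$,
$$\tilde f_t\ge\min_{\tau\le t}f^*_\tau-\Delta_{[1,t]}\qquad\text{and}\qquad\frac1t\sum_{\tau\le t}(\tilde f_\tau-R_\tau)\le\rho(t)+\Delta_{[1,t]}.$$

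Our reduction needs less. Put $\bar\rho(t)=\min\{1,\rho(t)\}$ and $\bar\rho(0)=1$. For real $x$, put $\bar\rho(x)=\bar\rho(\lfloor x\rfloor)$.

**Assumption 2.** The function $\rho$ is positive and non-increasing. On every sequence of environments, with probability at least $1-\delta$, every $t$ with $\Delta_{[1,t]}\le\bar\rho(t)$ satisfies
$$\frac1t\sum_{\tau\le t}R_\tau+\bar\rho(t)\ge\min_{\tau\le t}f_\tau^*-2\Delta_{[1,t]}.$$

Assumption 1 implies Assumption 2. Indeed, the steps with $\Delta_{[1,t]}\le\rho(t)$ form an initial segment of $[T]$. Take a union bound over them, average the first inequality over the steps up to $t$, and subtract the second. When $\rho(t)>1$, the conclusion is trivial.

Our bounds are expressed through
$$\Phi(x)=\int_0^x\bar\rho(u)^2\,du .$$

### 2.2 The MASTER Algorithm

MASTER proceeds in blocks of length $2^n$, for $n=0,1,\dots$. Within a block, each dyadic sub-interval of length $2^m$ independently receives an instance of ALG with probability $\rho(2^n)/\rho(2^m)$. At step $t$, only the shortest instance covering $t$ plays and is updated. Its output is denoted by $\tilde g_t$.

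Let $t_n$ be the first step of the block, let $t'=t-t_n+1$, and let $\Lambda=(\log_2T+1)\log(T/\delta)$. MASTER restarts when either of the following tests fires.

- **Test 1.** An instance of length $2^m$ ends at $t$, and the average reward over its interval is at least $\min_{\tau\in[t_n,t]}\tilde g_\tau+54\Lambda\rho(2^m)$.
- **Test 2.** $\sum_{\tau=t_n}^t(\tilde g_\tau-R_\tau)\ge18\Lambda\, t'\rho(t')$.

## 3 THEORETICAL ANALYSIS

All proofs are in Appendix B.

### 3.1 MASTER's Actual Regret

The results of Gerogiannis et al. (2025) hold for every input algorithm, but they concern MASTER's tests and its upper bound. They leave open the possibility that the random schedule alone keeps the regret small. The next theorem rules this out.

**Theorem 1.** *Let $\rho(t)=c/\sqrt t$ with $c\ge1$, let $\delta\in(0,1)$, and let $T\ge64$. There are a noiseless two-armed bandit with $L=32$ and an ALG satisfying Assumption 1 for which MASTER has*
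$$\mathrm{Reg}_{\mathrm D}(T)\ge\frac1{30}\min\big\{T,\;54\,c\,\Lambda\sqrt T\big\}.$$
*In particular, $\mathrm{Reg}_{\mathrm D}(T)\ge T/30$ if $T\le1.24\times10^9$. The same statements hold for $L=2$, with $6100$ in place of $30$.*

### 3.2 The ASPIRE Algorithm

ASPIRE (**AS**piration-based **P**robing with **I**nterval **RE**starts) runs in epochs that are separated by alarms. It keeps a stack of copies of ALG, and only the top copy plays. Pseudocode is given in Appendix A.

**The test.** Let $b(k)=\sqrt{5\log T/(4k)}$. A copy with mean reward $m$ after $k$ plays gives the confidence interval $[m-b(k),\,m+\bar\rho(k)]$ for the optimal value. Let $U$ be the smallest upper end and $V$ the largest lower end seen in the epoch. An alarm is raised when $V$ exceeds $U$ by more than a slack $s$.

**Anchors.** The bottom copy is called the anchor. Successive anchors are allowed $1,2,4,\dots$ plays, up to a cap $H$. When an anchor is created, the current value of $U$ is stored as the *reference level* $\theta$.

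**Probes.** At each step, with probability $p$, a fresh copy is pushed on the stack. It receives the *aspiration* $\theta+s+G$, where $G$ is uniform on $[0,1]$. It is removed as soon as its own upper confidence bound falls below its aspiration.

The uniform aspiration balances two costs. If the optimal value exceeds $\theta+s$ by $g$, then regret accumulates at rate about $g$, while probes with attainable aspirations arrive at rate $pg$. An unnoticed improvement therefore costs about $1/p$, whatever its size. A probe costs about $\sum_k(\bar\rho(k)-G)^+$, which has mean $\frac12\sum_k\bar\rho(k)^2$. This is the origin of $\Phi$.

**Parameters.** For $x\in(0,T]$, define
$$\Psi(x)=\big(\sqrt{\Phi(x)}+\sqrt{5\log T}\big)^2,\qquad\sigma(x)=\sqrt{\Psi(x)/x}.$$
The function $\sigma$ is continuous and strictly decreasing, and it tends to infinity at $0$. Set $\varepsilon_0=0$. For epoch $i\ge1$, let $h_i$ be the unique solution in $(0,T/4]$ of
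$$(1-4h/T)\,\sigma(h)=\varepsilon_{i-1},\tag{1}$$
and put
$$\varepsilon_i=\sigma(h_i),\quad B_i=h_i\varepsilon_i,\quad H_i=\max\{1,\lfloor h_i\rfloor\},\quad s_i=\bar\rho(H_i),\quad p_i=\min\Big\{1,\frac1{2B_i}\Big\}.\tag{2}$$
These values depend only on $T$, $\rho$ and $i$.

**Relation to earlier methods.** Several ingredients are borrowed. Random re-exploration at many scales is due to Auer et al. (2019) and Chen et al. (2019). Wei and Luo (2021) implement it with paused copies of a black box and a running minimum of upper bounds. Wang (2022) turns a regret guarantee into such an upper bound, and our interval test has the form of the elimination test of Pacchiano et al. (2020). Exploring more after each alarm follows Besson et al. (2022). The new elements are the random aspirations, the schedule (1), and an analysis that avoids a union bound over scales.

### 3.3 ASPIRE's Performance Analysis

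Call $K\in[T]$ *admissible* if $K\ge L$ or $\Delta\le K\bar\rho(T/K)/4$. The algorithm does not know any admissible $K$.

**Theorem 2.** *Under Assumption 2, and hence under Assumption 1, ASPIRE satisfies*
$$\mathrm{Reg}_{\mathrm D}(T)\le21\sqrt{KT}\Big(\sqrt{\Phi(T/K)}+\sqrt{5\log T}\Big)+\delta T^2$$
*for every admissible $K$.*

**Corollary 1.** *Let $\rho(t)=c/\sqrt t$ with $c\ge1$, and let $\delta\le T^{-2}$. Then*
$$\mathrm{Reg}_{\mathrm D}(T)\le21\sqrt{LT}\big(c\sqrt{2+\log T}+\sqrt{5\log T}\big)+1,$$
*and at the same time*
$$\mathrm{Reg}_{\mathrm D}(T)=\mathcal O\Big(\big(c^{2/3}\Delta^{1/3}T^{2/3}+c\sqrt T\big)\sqrt{\log T}\Big).$$

Take $c=1$, the case in which the threshold $4\times10^{14}$ for MASTER was computed. The first bound is below $T$ for $L=1$ and all $T\ge6\times10^4$. It is below $T$ for $L\le15$ at $T=10^6$, and for $L\le10^4$ at $T=10^9$. For fixed $c$ and $L=2$, Theorem 1 shows that MASTER's worst-case regret is larger than ASPIRE's by a factor $\Omega(\log^{3/2}T)$.

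**Remark 1.** The gain is not only logarithmic. If $\rho(t)=c_1/\sqrt t+c_2/t$ with $c_1\ge1$, then $\sqrt{\Phi(T)}\le1+c_1\sqrt{1+\log T}+\sqrt{2c_2}$. For $\delta\le T^{-2}$, Theorem 2 gives $\mathcal O((c_1\sqrt{\log T}+\sqrt{c_2})\sqrt{LT})$. The bound stated by Wei and Luo (2021) is $\tilde{\mathcal O}((c_1+c_2/c_1)\sqrt{LT})$, which is polynomially larger when $c_2\gg c_1^2$.

**Remark 2.** For $K=L$, the proof uses Assumption 2 only in stationary environments. Any learner with an anytime, high-probability regret bound can then serve as ALG.

### 3.4 The Limits Of Black-Box Reductions

**Theorem 3.** *Let $\rho$ be any function allowed by Assumption 1. There are a noiseless bandit problem and an ALG that satisfies Assumption 1 with probability one, such that the following holds. For every $L\in[2,T]$ and every agent, even one that knows $L$, some sequence with at most $L$ stationary segments forces*
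$$\mathrm{Reg}_{\mathrm D}(T)\ge\frac1{72}\sqrt{LT\,\Phi(T/L)}.$$

**Corollary 2.** *Let $L\in[2,T]$ and $\delta\le T^{-2}$. Suppose that (i) $\rho(t)\ge\sqrt{\log T/t}$ for all $t$, or (ii) $L\le T^{1-\xi}$ for a fixed $\xi>0$. Then the best regret that a reduction can guarantee under Assumption 1 is*
$$\Theta\Big(\sqrt{LT\,\Phi(T/L)}\Big),$$
*and ASPIRE attains it without knowing $L$. The constants are absolute in case (i), and depend only on $\xi$ in case (ii).*

This rate equals $T$ times the root mean square of $\bar\rho$ over a segment of average length. For $\rho(t)=c/\sqrt t$ and $T\ge c^2L$, it is of order
$$c\sqrt{LT\Big(1+\log\frac T{c^2L}\Big)}.$$
An oracle that restarts ALG at the true change-points pays only $\mathcal O(c\sqrt{LT})$. The extra factor is therefore the cost of not knowing when the changes occur. Not knowing how many there are costs only a further constant.

## 4 SUMMARY AND OUTLOOK

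We showed that MASTER's large thresholds lead to large actual regret, and that a different reduction avoids this under a weaker assumption. In the regimes of Corollary 2, ASPIRE is optimal up to a constant factor.

Several questions remain. Our guarantees hold in expectation and assume a known horizon. We have not shown that the factor $\sqrt{\log T}$ is needed on the $\Delta^{1/3}T^{2/3}$ term. Theorem 3 concerns general reductions, so particular problem classes may admit smaller regret. Finally, feasibility here refers to proved finite-horizon bounds. We ran no experiments, and an empirical comparison with DAL and DARLING would be useful.

## APPENDIX A: ALGORITHMIC IMPLEMENTATION

Define $w(0)=1$ and $w(k)=\min\{1,\bar\rho(k)+b(k)\}$ for $k\in[T]$. For real $x$, put $w(x)=w(\lfloor x\rfloor)$.

**Algorithm 1 (ASPIRE).** *Input:* ALG, $\rho$, $T$.

At the start of epoch $i=1,2,\dots$, take $(H,s,p)=(H_i,s_i,p_i)$ from (2). Empty the stack and set $U=1$, $V=0$, $j=0$. At each step, do the following.

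1. If the stack is empty, set $\theta\leftarrow U$, push a fresh anchor with quota $\min\{2^j,H\}$, and set $j\leftarrow j+1$.
2. With probability $p$, draw $G$ uniformly from $[0,1]$ and push a fresh probe. Its aspiration is $\theta+s+G$. Its quota is the largest $q\in[H]$ with $w(q-1)\ge G$.
3. Let the top copy play, and give the feedback to that copy only. Let $k$ be its number of plays so far and $m$ its mean reward.
4. Set $U\leftarrow\min\{U,m+\bar\rho(k)\}$ and $V\leftarrow\max\{V,m-b(k)\}$.
5. If $V>U+s$, raise an alarm and end the epoch. Otherwise, pop the top copy if $k$ equals its quota, or if it is a probe and $m+\bar\rho(k)$ is below its aspiration.

## APPENDIX B: THEORETICAL PROOFS

### B.1 Proof Of Theorem 1

Let $\gamma=0.99\min\{1,54\Lambda\rho(T)\}$. Arm 0 always pays $1-\gamma$, and arm 1 pays either $0$ or $1$.

ALG plays arm 1, with output $\tilde f_t=1$, until that arm pays $0$. From then on it plays arm 0, with output $\tilde f_t=1-\gamma$. We always have $\tilde f_t\ge\min_{\tau\le t}f_\tau^*$ and $\sum_{\tau\le t}(\tilde f_\tau-R_\tau)\le1\le t\rho(t)$. Hence Assumption 1 holds.

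**The tests stay silent.** Rewards are at most $1$ and outputs are at least $1-\gamma$. Since $\gamma<54\Lambda\rho(2^m)$ whenever $2^m\le T$, Test 1 never fires.

Each instance contributes at most $1$ to the sum in Test 2. That sum is therefore at most the number $X$ of instances that start in the first $t'$ steps of the block. The variable $X$ is a sum of independent Bernoulli variables, and since $t'\le2^n$,
$$\mathbb EX\le\sum_{m=0}^n(t'2^{-m}+1)\,2^{(m-n)/2}\le7\sqrt{t'}.$$
For $T\ge64$, the threshold of Test 2 is at least $x=126\sqrt{t'}\log T$. Moreover,
$$\Pr(X\ge x)\le e^{(e-1)\mathbb EX-x}\le T^{-100}.$$
So, with probability at least $1-T^{-99}$, no test fires and block $n$ occupies $[2^n,2^{n+1}-1]$ for each $n$.

**The environment.** Take the largest $n$ with $2^{n+1}-1\le T$. Then $n\ge5$ and $2^{n-1}\ge(T+2)/8$. Fix $j\in\{0,4\}$ and divide block $n$ into $2^j$ equal cells. Arm 1 pays $0$ before the block and in the first half of each cell. It pays $1$ at all other steps. Thus $L=2^{j+1}$.

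Let $t$ lie in the second half of a cell whose first step is $t_0$. No dyadic interval shorter than the cell contains both $t_0$ and $t$. The probability that no instance shorter than the cell covers either step is therefore at least $P_j^2$, where
$$P_j=\prod_{k>j}(1-2^{-k/2}).$$
On this event, the same instance is active at $t_0$ and at $t$. It has abandoned arm 1 by the end of step $t_0$, so it loses $\gamma$ at step $t$. There are $2^{n-1}$ such steps $t$, which gives
$$\mathrm{Reg}_{\mathrm D}(T)\ge\gamma\big(2^{n-1}P_j^2-T^{-98}\big).$$

Multiplying the factors with $k\le10$, and bounding the remaining product below by $1-\sum_{k>10}2^{-k/2}$, gives $P_4>0.526$ and $P_0>0.037$. Hence the regret is at least $\gamma P_j^2T/8$. This exceeds $\gamma T/29$ for $j=4$ and $\gamma T/6000$ for $j=0$, which proves both bounds.

Finally, $54(\log_2T+1)\log T/\sqrt T$ is decreasing for $T\ge64$ and exceeds $1$ at $T=1.24\times10^9$. So the minimum in the theorem equals $T$ throughout that range. ∎

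### B.2 Preliminaries For Theorem 2

Let $W(x)=\int_0^xw(u)\,du$. Since $w$ is non-increasing, $W$ is concave. The Cauchy–Schwarz inequality and $\sum_{k\le x}b(k)\le\sqrt{5x\log T}$ give
$$\bar\rho(x)\le w(x)\le W(x)/x\le\sigma(x).\tag{3}$$
Also, $\Psi(x)$ and $x\sigma(x)=\sqrt{x\Psi(x)}$ are increasing.

**Lemma 1.** *For every $K\in[T]$,*
$$\sum_{i\le K}B_i=\frac{T\varepsilon_K}4,\qquad h_K\le\frac T{4K},\qquad\sigma(T/K)\le\varepsilon_K\le3\sigma(T/K).$$

**Proof**: Equation (1) says that $\varepsilon_i-\varepsilon_{i-1}=4B_i/T$, which gives the first claim. It also shows that $\varepsilon_i$ increases, so $h_i$ and $B_i$ decrease. Hence $Kh_K\varepsilon_K\le T\varepsilon_K/4$. This gives the second claim and the lower bound on $\varepsilon_K$.

Let $j$ be the number of indices $i\le K$ with $h_i>T/K$. Then $\varepsilon_j\le\sigma(T/K)$. For $j<i\le K$,
$$\varepsilon_i^2-\varepsilon_{i-1}^2\le\frac{8\varepsilon_iB_i}T=\frac{8\Psi(h_i)}T\le\frac{8\sigma(T/K)^2}K.$$
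Summing gives $\varepsilon_K^2\le9\sigma(T/K)^2$. ∎

Fix an admissible $K$ and write $\sigma_*=\sigma(T/K)$. The claimed bound is $21T\sigma_*+\delta T^2$. Since the regret is at most $T$, we may assume that $\sigma_*<1/21$ and $\delta<1/T$.

We have $\Psi(x)\ge4$ for $x\ge1$. It follows that $T\ge\Psi(T/K)/\sigma_*^2>100$, so $\delta<1/100$. For $i\le K$, Lemma 1 gives $\varepsilon_i<1/7$, so $h_i=\Psi(h_i)/\varepsilon_i^2>1$ and $B_i=\Psi(h_i)/\varepsilon_i>28$. Using (3), for every $i\le K$ we obtain
$$H_i=\lfloor h_i\rfloor,\qquad p_i=\frac1{2B_i},\qquad W(H_i)\le B_i,\qquad s_i\le w(H_i)\le\varepsilon_i\le\varepsilon_K.\tag{4}$$

Consider a copy that plays at steps $t_1<t_2<\cdots$, and let $m_k$ be the mean of its first $k$ rewards. Call the copy *reliable* if, for each of its plays,
$$\Delta_{[t_1,t_k]}\le\bar\rho(k)\quad\Longrightarrow\quad m_k+\bar\rho(k)\ge\min_{t\in[t_1,t_k]}f_t^*-2\Delta_{[t_1,t_k]}.$$
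Call it *concentrated* if $m_k-b(k)\le\max_{t\in[t_1,t_k]}f_t^*$ for each of its plays.

**Lemma 2.** *Condition on everything that precedes a copy's first play. The copy is reliable with probability at least $1-\delta$, and concentrated with probability at least $1-T^{-3/2}$.*

**Proof**: We must check that pausing does not make the copy's environment depend on its own rewards. Generate the internal randomness and the feedback of each copy from its own independent random source. From $t_1$ onwards, consider a modified run in which alarms are disabled and the given copy is never popped. It agrees with the true run for as long as that copy remains on the stack.

In the modified run the stack never empties, so $\theta$ stays fixed. Younger probes are pushed and popped according to $\theta$, the epoch parameters, the draws in line 2, and their own rewards. The steps $t_1,t_2,\dots$ are therefore independent of the given copy's source.

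Conditionally on these steps, the copy is ALG run on a fixed subsequence of environments. We extend this subsequence to length $T$ by repeating its last element. Assumption 2 and the triangle inequality give reliability. For each $k$, the Azuma–Hoeffding inequality bounds the probability that concentration fails by $e^{-2kb(k)^2}=T^{-5/2}$. A union bound over $k$ finishes the proof. ∎

Let $\mathcal E$ be the event that all copies are reliable and concentrated. At most one copy makes its first play at each step, so
$$\Pr(\mathcal E^c)\le\delta T+T^{-1/2}.\tag{5}$$

**Lemma 3.** *On $\mathcal E$, there are at most $K-1$ alarms.*

**Proof**: Let $E_i$ be the interval occupied by epoch $i$, and suppose that $\Delta_{E_i}\le s_i/3$. Each copy makes at most $H_i$ plays and $s_i=\bar\rho(H_i)$, so reliability applies to every play. Throughout the epoch,
$$U\ge\min_{t\in E_i}f_t^*-2\Delta_{E_i},\qquad V\le\max_{t\in E_i}f_t^*\le\min_{t\in E_i}f_t^*+\Delta_{E_i}.$$
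Thus $V\le U+s_i$, and there is no alarm. Every epoch that ends in an alarm therefore has $\Delta_{E_i}>s_i/3$.

In particular, there are at most $L-1$ alarms, which settles the case $K\ge L$. For the other case, note that at least $3K/4$ indices $i\in[K]$ satisfy $i\ge K/4$. By Lemma 1, these have $h_i\le T/K$, and hence $s_i\ge\bar\rho(T/K)$. So $K$ alarms would force $\Delta>K\bar\rho(T/K)/4$, contrary to admissibility. ∎

### B.3 Proof Of Theorem 2

Let $\tau$ be the step of the $K$-th alarm, or $T$ if there is no such alarm. Let $\theta_t$ be the reference level after line 1 of step $t$. The event $\{t\le\tau\}$ is determined before step $t$. By Lemma 3 and (5),
$$\mathrm{Reg}_{\mathrm D}(T)\le\mathbb E\sum_{t\le\tau}(\theta_t-R_t)+\mathbb E\sum_{t\le\tau}(f_t^*-\theta_t)+\delta T^2+\sqrt T.\tag{6}$$
The next two lemmas bound the two expectations. Neither proof conditions on $\mathcal E$. Within a fixed epoch $i\le K$, we drop the index $i$.

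**Lemma 4.** $\;\mathbb E\sum_{t\le\tau}(\theta_t-R_t)\le2.375\,T\varepsilon_K$.

**Proof**: *Probes.* The reference level is constant during a probe's life. Suppose the probe makes $k\ge2$ plays. It survived play $k-1$, so $\theta-m_{k-1}\le\bar\rho(k-1)-G$. Its last play contributes at most $1$. Its total contribution is thus at most
$$1+(k-1)\big(\bar\rho(k-1)-G\big)\le1+\sum_{u=1}^{H-1}\big(\bar\rho(u)-G\big)^+,$$
and the final bound also holds for $k=1$.

The right side depends only on $G$. Its mean is $(\Phi(H)+1)/2\le\Psi(h)/2=B\varepsilon/2$. A probe is launched with probability $1/(2B)$ at each step, so all probes together contribute at most $T\varepsilon_K/4$ in expectation.

*Anchors.* Set aside the alarm step, which contributes at most $1$. Number the anchors of the epoch $0,\dots,J$. Anchor $j$ has quota $q_j=\min\{2^j,H\}$ and reference level $\theta^{(j)}$. It makes $k_j\le q_j$ plays outside the alarm step, with $k_j=q_j$ for $j<J$.

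Let $\theta^{(J+1)}$ and $V^*$ be the values of $U$ and $V$ after the last step of the epoch without an alarm, or their initial values if there is no such step. Then $V^*\le\theta^{(J+1)}+s$, and $\theta^{(j)}$ is non-increasing in $j$.

If $k_j\ge1$, the mean reward of anchor $j$ is at least $\theta^{(j+1)}-\bar\rho(k_j)$. The anchors therefore contribute at most
$$\sum_{j=0}^Jq_j\big(\theta^{(j)}-\theta^{(j+1)}\big)+\sum_{j=0}^Jk_j\bar\rho(k_j).\tag{7}$$

For $1\le j\le J$, the last interval of anchor $j-1$ gives $\theta^{(j)}\le V^*+b(q_{j-1})+\bar\rho(q_{j-1})$. All reference levels lie in $[0,1]$. So, with $q_{-1}=0$,
$$\theta^{(j)}-\theta^{(J+1)}\le w(q_{j-1})+s\qquad(0\le j\le J).$$
For $u\in[q_{j-1},q_j)$ we have $\lfloor u/2\rfloor\le q_{j-1}$. Summation by parts now bounds the first sum in (7):
$$\sum_{j=0}^J(q_j-q_{j-1})\big(\theta^{(j)}-\theta^{(J+1)}\big)\le\int_0^Hw(u/2)\,du+Hs=2W(H/2)+Hs\le\sqrt2B+Hs.$$
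The last step uses $W(H/2)\le\sqrt{(h/2)\Psi(h)}=B/\sqrt2$.

Write the second sum in (7) as $s\sum_jk_j+\sum_jk_j(\bar\rho(k_j)-s)$. In the latter sum, terms with $k_j=H$ vanish. A term with $j<J$ and $k_j=2^j<H$ is at most $2\int_{2^{j-1}}^{2^j}(\bar\rho-s)$. The term with $j=J$ is at most $\int_0^H(\bar\rho-s)$. Together, these terms are at most $3\int_0^H(\bar\rho-s)\le3B-3Hs$.

Including the alarm step, the anchors of epoch $i$ contribute at most
$$s_i|E_i|+(3+\sqrt2)B_i+1\le\varepsilon_K|E_i|+4.5B_i.$$
By Lemma 1, the total over probes and anchors is at most $(\frac14+1+\frac{4.5}4)T\varepsilon_K$. ∎

**Lemma 5.** $\;\mathbb E\sum_{t\le\tau}(f_t^*-\theta_t)\le3.525\,T\varepsilon_K+2.75\,T\sigma_*$.

**Proof**: Fix a deterministic partition of $[T]$ into at most $K$ intervals, each of variation at most some $d\le\bar\rho(T/K)/4$. If $K\ge L$, use the stationary segments and $d=0$. Otherwise take $d=\Delta/K$ and choose maximal intervals from left to right. Each interval except the last, together with the transition that follows it, has variation greater than $d$. So there are at most $K$ intervals.

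For $t$ in an interval $I$, let $r_t$ be the number of steps from $t$ to the end of $I$, inclusive. Define
$$g_t=\min_{u\in I}f_u^*-2d-\theta_t-s,\qquad n_t=\min\big\{\lceil r_t/4\rceil,\;H,\;\lfloor T/K\rfloor\big\}.$$
Then $g_t\le1$, and by (3) and (4),
$$f_t^*-\theta_t\le g_t+s+3d\le g_t+\varepsilon_K+\tfrac34\sigma_*.\tag{8}$$
Call step $t$ *exposed* if $g_t>w(n_t)$. Both $g_t$ and $n_t$ are determined before the draws in line 2.

*Steps that are not exposed.* For these steps, $g_t\le w(n_t)\le\varepsilon_K+w(\lceil r_t/4\rceil)$, by (3), (4) and Lemma 1. By the concavity of $W$,
$$\sum_{t=1}^Tw(\lceil r_t/4\rceil)\le\sum_I4W(|I|/4)\le4KW\Big(\frac T{4K}\Big)\le T\sigma\Big(\frac T{4K}\Big)\le2T\sigma_*.$$
So these steps contribute at most $T\varepsilon_K+2T\sigma_*$ to $\sum_{t\le\tau}g_t$.

*Trials.* We say that a *trial* starts at step $t$ if no trial is in progress, $t$ is exposed, and a probe with $G\le g_t$ is launched at $t$. Let $k$ be the least positive integer with $w(k)<g_t$. Then $k\le n_t$ and $G\le g_t\le w(k-1)$, so the probe's quota is at least $k$.

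The trial ends as soon as the probe has made $k$ plays, the probe is popped, an alarm is raised, or $I$ ends. The anchor stays below the probe throughout, so $\theta_u=\theta_t$ and $g_u=g_t$ at every step $u$ of the trial. We prove two facts, conditionally on the history up to and including the launch.

*(a) The expected sum of $g_u$ over the trial is at most $2B$.*

Let $D$ be the length of the trial, and let $Z$ be the number of its steps played by younger probes. Then $D\le k+Z$. Let $X_u$ be the quota of the probe launched at step $u$, with $X_u=0$ if there is none. Given the past, $X_u$ has mean
$$p\sum_{q=1}^Hw(q-1)=pW(H)\le\tfrac12.$$
We have $Z\le\sum_{u=t+1}^{t+D-1}X_u$, and whether step $u$ belongs to the trial is known before $X_u$ is drawn. Therefore
$$\mathbb EZ\le\tfrac12\mathbb E[D-1]\le\tfrac12(k-1+\mathbb EZ).$$
Since $Z$ is bounded, $\mathbb EZ\le k-1$. It follows that
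$$g_t\,\mathbb ED\le2k\,w(k-1)\le2W(k)\le2B.$$

*(b) The trial ends with an alarm with probability at least $2/3-\delta$.*

Since $k\le\lceil r_t/4\rceil$, we have $r_t\ge4k-3$. If the trial reaches the end of $I$ with fewer than $k$ plays by its probe, then $Z\ge r_t-(k-1)\ge3k-2$. By Markov's inequality, this has probability at most $1/3$. By Lemma 2, the probe is unreliable with probability at most $\delta$.

Suppose that neither event occurs. For $j\le k$ we have $d\le\bar\rho(T/K)\le\bar\rho(j)$. So at the probe's $j$-th play in the trial,
$$m_j+\bar\rho(j)\ge\min_{u\in I}f_u^*-2d=\theta_t+s+g_t\ge\theta_t+s+G.$$
Thus the probe is not popped before its $k$-th play, and it reaches that play unless an alarm comes first. As $w(k)<g_t\le1$, we have $w(k)=\bar\rho(k)+b(k)$. After the $k$-th play,
$$V\ge m_k-b(k)\ge\theta_t+s+g_t-w(k)>\theta_t+s\ge U+s,$$
and an alarm is raised. This proves (b).

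*Exposed steps.* Let $N_i$ be the number of trials in epoch $i$. Trials are disjoint in time, so at most one of them ends with the epoch's alarm. Summing (b) over the possible starting steps gives $(2/3-\delta)\,\mathbb EN_i\le1$.

At an exposed step with no trial in progress, a trial starts with conditional probability $p_ig_t$. The expected sum of $g_t$ over such steps in epoch $i$ therefore equals $\mathbb EN_i/p_i=2B_i\,\mathbb EN_i$. Every other exposed step lies inside a trial, and by (a) these steps contribute at most $2B_i\,\mathbb EN_i$. As $\delta<1/100$, the exposed steps contribute at most
$$\sum_{i\le K}\frac{4B_i}{2/3-\delta}\le6.1\sum_{i\le K}B_i=1.525\,T\varepsilon_K.$$
Adding the steps that are not exposed and using (8) proves the lemma. ∎

We now substitute Lemmas 4 and 5 into (6). Lemma 1 gives $\varepsilon_K\le3\sigma_*$, and $T\sigma_*=\sqrt{KT\Psi(T/K)}\ge2\sqrt T$. Hence
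$$\mathrm{Reg}_{\mathrm D}(T)\le(5.9\cdot3+2.75+0.5)\,T\sigma_*+\delta T^2\le21\,T\sigma_*+\delta T^2.\qquad∎$$

### B.4 Proof Of Corollary 1

For $x\le T$, we have $\Phi(x)\le1+c^2(1+\log T)\le c^2(2+\log T)$. The first bound follows by taking $K=L$.

For the second, take $K=\max\{1,\lceil(16\Delta^2T/c^2)^{1/3}\rceil\}$. If $K\le T/c^2$, then $\bar\rho(T/K)\ge c\sqrt{K/T}$, so $K$ is admissible. If $K>T/c^2$, then $c\sqrt{KT}>T$. In both cases the regret is $\mathcal O(c\sqrt{KT\log T})$, which is the stated bound. ∎

### B.5 Proof Of Theorem 3

The idea of improving a rarely sampled arm is standard (Garivier and Moulines, 2011). We apply it at all gap sizes at once, with gaps fitted to $\rho$.

**The gaps.** Let $\Gamma$ be the least concave majorant on $[0,T]$ of the points $(t,t\bar\rho(t))$, $t=0,\dots,T$. Since $t\bar\rho(t)$ is non-decreasing and at most $t$, the function $\Gamma$ is non-decreasing and $\Gamma(u)\le u$. For each $t\in[T]$, the affine function $u\mapsto(t+u)\bar\rho(t)$ lies above all of the points. Hence
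$$t\bar\rho(t)\le\Gamma(t)\le2t\bar\rho(t).$$
Set $\gamma_j=(\Gamma(j)-\Gamma(j-1))/4$ for $j\in[T]$. Then $1/4=\gamma_1\ge\gamma_2\ge\dots\ge0$, and $2\sum_{j\le t}\gamma_j\le t\rho(t)$.

Let $m=\lfloor T/L\rfloor$ and $S=\sum_{j\le m}\gamma_j^2$. Hardy's inequality (Hardy et al., 1952, Theorem 326) states that, for $a_j\ge0$,
$$\sum_{t\le m}\Big(\frac1t\sum_{j\le t}a_j\Big)^2\le4\sum_{j\le m}a_j^2.$$
Taking $a_j=4\gamma_j$ gives $\sum_{t=1}^m\bar\rho(t)^2\le64S$. Since $\bar\rho(0)=\bar\rho(1)=1$,
$$\Phi(T/L)\le\sum_{t=0}^m\bar\rho(t)^2\le128S.\tag{9}$$

**The problem.** The arms are $0,1,\dots,T$, and arm 0 pays $1/2$. Arm $j\ge1$ pays $1/2+\gamma_j$ if it is *raised*, and $1/2-\gamma_j$ otherwise. In each environment, at most one arm is raised. We take $\Delta(t)=\max_j|f_t(j)-f_{t+1}(j)|$.

ALG plays arms $1,2,\dots$ in order until one pays more than $1/2$, and then keeps that arm. Before playing arm $j$, it outputs $\tilde f_t=1/2+\gamma_j$.

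We check Assumption 1. When ALG is about to play arm $j$ at step $t$, arm 0 and all arms $i\ge j$ pay at most $\tilde f_t$. Each arm $1\le i<j$ paid at most $1/2$ when it was tried, so it now pays at most $1/2+\Delta_{[1,t]}$. This gives the first inequality. For the second, the step that first tries arm $j$ contributes at most $2\gamma_j$ to $\sum_{\tau\le t}(\tilde f_\tau-R_\tau)$. Each step after the search has stopped contributes at most $\Delta_{[1,t]}$. The sum is thus at most $t\rho(t)+t\Delta_{[1,t]}$.

**A random sequence.** Let $M=\lfloor L/2\rfloor\ge L/3$ and $n=\lfloor T/M\rfloor\ge2m$. Form $M$ consecutive blocks of length $n$, and generate them independently as follows.

- With probability $1/2$, no arm is raised in the block.
- Otherwise, choose $j\in[m]$ with probability $q_j=\gamma_j^2/S$, and choose a uniform step $\nu$ of the block. Raise arm $j$ from $\nu$ to the end of the block.

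Any remaining steps repeat the last environment. The sequence has at most $2M\le L$ stationary segments.

**The regret in one block.** Condition on the agent's random seed and on the earlier blocks. Let $y_j-1$ be the number of times the agent plays arm $j$ in the block if no arm is raised. In that case its regret is at least $\sum_{j\le m}\gamma_j(y_j-1)$.

If arm $j$ is raised at $\nu$, the agent follows the same trajectory until it next plays $j$. Until that play, or the end of the block, it loses at least $\gamma_j$ per step. The $n+1-y_j$ steps at which the trajectory avoids $j$ form $y_j$ runs, some possibly empty. A run of length $x$ contributes $x(x+1)/2$ to the sum of the waiting times over all $\nu$. By convexity, the mean waiting time is at least
$$\frac{(n+1-y_j)(n+1)}{2ny_j}\ge\frac{n+1}{2y_j}-\frac12.$$
The expected regret in the block is therefore at least
$$\frac12\sum_{j\le m}\gamma_j\Big(y_j+\frac{q_j(n+1)}{2y_j}-1-\frac{q_j}2\Big)\ge\frac{\sqrt S}2\Big(\sqrt{2(n+1)}-\sqrt m-\frac12\Big).$$
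Here we used the AM–GM inequality, $\sum_{j\le m}\gamma_j\le\sqrt{mS}$, and $\sum_jq_j\gamma_j\le\sqrt S$.

By the Cauchy–Schwarz inequality, $(\sqrt m+\frac12)^2\le\frac34(2m+1)\le\frac34(n+1)$. Each block thus has expected regret at least $0.274\sqrt{(n+1)S}$. Using $n+1\ge T/M$ and (9), the total is at least
$$0.274\sqrt{MTS}\ge0.274\sqrt{\frac{LT\,\Phi(T/L)}{384}}\ge\frac1{72}\sqrt{LT\,\Phi(T/L)}.$$
Some fixed sequence has regret at least this average. ∎

### B.6 Proof Of Corollary 2

The lower bound is Theorem 3. For the upper bound, apply Theorem 2 with $K=L$. It remains to absorb the $\log T$ term.

In case (i), $\bar\rho(u)=1$ for $u\le\log T$. If $T/L\ge\log T$, then $\Phi(T/L)\ge\log T$. Otherwise $\sqrt{LT\,\Phi(T/L)}=T$, and the upper bound is trivial.

In case (ii), $\bar\rho(u)^2\ge1/u$ for $u\ge1$, so $\Phi(T/L)\ge\log(T/L)\ge\xi\log T$. ∎
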